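# Wireless Capacity Behind Walls: A Quasi-Polynomial Approximation Scheme for Planar Dominant-Path and Diffuse Propagation

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask two questions about networks whose signals do not follow geometric path loss. Can capacity be approximated when obstacles weaken signals by unbounded factors? And what do small deviations from a propagation model cost? We give a quasi-polynomial time approximation scheme for the maximum-weight set of concurrently feasible links, with given powers and SINR thresholds at least one. It uses the gain matrix and needs no map. It covers diffuse propagation in any planar medium, and dominant-path propagation through arbitrary obstacles in the plane, with bounded loss per turn and polynomially bounded route lengths. Every gain may further deviate by a constant factor. Under the Exponential Time Hypothesis, no polynomial-time scheme has this generality: arbitrarily small constant deviations from free space rule one out, given two link weights or two power levels.

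## I. Introduction

Much wireless traffic is carried indoors, where the walls between two devices can matter more than their distance. The algorithmic theory of wireless capacity, however, was built for open space.

Goussevskaia, Halldórsson and Wattenhofer [1] marked out two extremes. Under geometric path loss, the largest set of links that can transmit together can be approximated within a constant factor. Under arbitrary gains, the problem is as hard as maximum independent set. They also proved a robustness theorem: if obstacles or antennas change the gains by a factor of at most $\theta$, the approximation ratio grows by $O(\theta^2)$.

For a building, this bound says little. Losses multiply, so $\theta$ is exponential in the number of walls that a signal crosses. We want to know whether such environments belong with open space or with arbitrary gains.

We show that two established kinds of indoor model admit near-optimal solutions, whatever the number and strength of the obstacles. The reason is topological. When the routes of two signals meet, energy can pass from one route to the other. A family of transmissions with little mutual interference therefore has few crossings, and a drawing with few crossings has small separators. We isolate this property of a gain matrix and show that it suffices for an approximation scheme.

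The property survives bounded perturbations of the gains. A discrepancy $\theta$ can thus be paid for in running time, with no loss in the approximation ratio. We also show that some payment is unavoidable.

## II. Related and Current Results

For geometric path loss, the constant-factor approximation of [1] was extended to monotone sublinear powers in general metrics [2] and to power control [3]. For weighted links with power control, [4] gives an $O(\log^*\Delta)$-approximation, where $\Delta$ is the ratio of link lengths. Multi-hop throughput with arbitrary given powers is treated in [5], with logarithmic losses.

Less is known outside the geometric model. The factor $\theta^2$ can be lowered to $\theta$ using [6]. Bodlaender and Halldórsson [7] allow any gain matrix, with ratios that depend on its *metricity*. That parameter grows without bound with the loss per wall. Halldórsson and Mitra [8] treat arbitrary gains when the optimum contains substantially more than half of the links. Random shadowing is studied in [9]. We know of no earlier approximation scheme for walls of unbounded loss, or for adversarial constant-factor deviations from free space.

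The propagation models come from the engineering literature: see [10], [11] for dominant paths and [12] for diffusion.

Several of our tools are borrowed. Recursion on cheap balanced cuts follows Adamaszek, Har-Peled and Wiese [13]. Deriving separators from flows and crossings follows Matoušek [14], with the region growing of Leighton and Rao [15]. The exchange of walks in Theorem 4.3 is Fomin's [16]. We learn an unknown distribution by multiplicative updates, as in [17], and enumerate small samples, as in [18].

### A. Our Results

- We define *$\kappa$-planar* gains, for which crossings force interference. For these gains we find a feasible set of at least $1-\varepsilon$ times the optimal weight, in time $\exp(\mathrm{poly}(\kappa,1/\varepsilon,\log m))$ on inputs of $m$ bits. The SINR constraints hold exactly. Thresholds are at least one, and powers and rates may be chosen from finite lists.
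- Dominant-path gains have $\kappa=O(\log^2\Delta)$, for constant path-loss exponent, bounded loss per turn and route lengths at most $\Delta$. Diffuse gains in a planar medium have $\kappa=2$. A discrepancy of $\theta$ multiplies $\kappa$ by $\sqrt\theta$.
- Within the same time bound, we approximate fractional multi-hop routing and scheduling within $1+\varepsilon$, and integral scheduling within $O(\log n)$.
- Under the Exponential Time Hypothesis (ETH), time $n^{\log^{1-o(1)}n}$ is necessary for $n$ links. This holds in free space for every fixed discrepancy $\theta>1$ and a sufficiently small constant $\varepsilon$, with either two weights or two power levels.

The exponent in our running time is large. The results classify the problem and do not provide a practical protocol.

## III. Notation and Model

We are given a set $L$ of $n$ links. Link $v$ has a sender node $s_v$, a receiver node $r_v$, a power $p_v>0$, a threshold $\beta_v\ge1$, a noise level $N_v\ge0$ and a weight $\omega_v\ge0$. Each sender $s$ and receiver $r$ have a *gain* $g(s,r)\ge0$. Put $P_{wv}=p_w\,g(s_w,r_v)$ and assume $P_{vv}>0$. All numbers are rational, and $m$ is the input length.

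A set $S\subseteq L$ is *feasible* if no two of its links share a node and
$$P_{vv}\ \ge\ \beta_v\Big(N_v+\sum_{w\in S\setminus\{v\}}P_{wv}\Big)\qquad\text{for all }v\in S .$$
The Capacity problem asks for a feasible set of maximum weight. The Scheduling problem asks for a partition of $L$ into the fewest feasible sets. In Capacity, a choice among finitely many powers or rates is expressed by parallel links on the same two nodes. Distinct nodes may occupy the same position.

*Dominant-path gains.* The environment is an arbitrary Borel function $\sigma:\mathbb R^2\to[0,\infty]$, the absorption per unit length. Fix $\alpha\ge0$ and $\zeta\ge1$. For a polygonal curve $\gamma$, let $\mathrm{turn}(\gamma)$ be the sum of its absolute turning angles, and put
$$\mathrm{tr}(\gamma)=\zeta^{-\mathrm{turn}(\gamma)/\pi}\exp\Big(-\int_\gamma\sigma\Big),\qquad \|\gamma\|=\max(1,\mathrm{length}(\gamma)).$$
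The gain $g(s,r)$ is the supremum of $\mathrm{tr}(\gamma)\|\gamma\|^{-\alpha}$ over such curves from $s$ to $r$. The *spread* is at most $\Delta$, where $\Delta\ge2$, if each positive gain is attained within a factor 2 by a curve with $\|\gamma\|\le\Delta$.

Free space, with $g=d^{-\alpha}$, is the case $\sigma=0$, taking the least sender–receiver distance as the unit.

*Diffuse gains.* The environment is a finite graph of *cells*, and each node lies in a cell. A fraction $R_{xy}\ge0$ of the energy in cell $x$ passes to cell $y$, where $R_{xy}=0$ unless the cells are equal or adjacent. The weight of a walk is the product of these fractions. The gain $g(s,r)$ is the total weight, assumed finite, of all walks from the cell of $s$ to the cell of $r$.

The medium has $h$ *openings* if deleting $h$ cells makes the graph planar. An example is a building with opaque floors joined through $h$ cells.

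*Discrepancies.* A gain matrix $g'$ is a *$\theta$-perturbation* of $g$ if $g\le g'\le\theta g$ entrywise.

The following notion unifies these models. A *transmission* is a triple $e=(s_e,r_e,p_e)$ of a sender, a receiver and any positive power, with $g(s_e,r_e)>0$. It need not be a link of $L$. As in [1], the relative interference of $e$ on $f$ is
$$RI_e(f)=\frac{p_e\,g(s_e,r_f)}{p_f\,g(s_f,r_f)} .$$

*Definition 3.1:* The gains are *$\kappa$-planar* if the nodes can be placed in the plane, and each pair $(s,r)$ of positive gain given a random curve from $s$ to $r$ (its *route*, with finitely many possible values), so that the following holds. If $e$ and $f$ are independent samples from any finitely supported distribution on transmissions, and their routes are drawn independently, then
$$\Pr[\text{the routes meet}]\le\kappa\sqrt B,\qquad\text{where } B=\mathbb E\min(1,RI_e(f)).$$

Our algorithm receives the instance, $\varepsilon$ and an integer $\kappa$. Positions and routes appear only in the analysis.

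## IV. Properties of Planar Gains

Section IV-A shows that the models above are $\kappa$-planar. Section IV-B derives separators from this property.

### A. Robustness to obstacles

*Lemma 4.1:* A $\theta$-perturbation of $\kappa$-planar gains is $\kappa\sqrt\theta$-planar.

*Proof:* Keep the routes. Each relative interference, and hence $B$, falls by a factor of at most $\theta$. ∎

*Theorem 4.2:* Dominant-path gains of spread at most $\Delta$ are $\kappa$-planar with $\kappa=9\cdot2^\alpha\zeta\,\Gamma$, where $\Gamma=(1+\alpha\log_2\Delta)(1+\log_2\Delta)$.

*Proof:* As routes, take the curves in the definition of spread. Write $\gamma_e$ for the route of $e$. We use
$$g(s_e,r_e)\le2\,\mathrm{tr}(\gamma_e)\|\gamma_e\|^{-\alpha}$$
and, for concatenations,
$$\zeta^{-1}\mathrm{tr}(\gamma)\mathrm{tr}(\gamma')\le\mathrm{tr}(\gamma\gamma')\le\mathrm{tr}(\gamma)\mathrm{tr}(\gamma').$$

Let $c=4^{-\alpha-1}\zeta^{-2}$. Say that $e$ and $f$ *clash* if $RI_e(f)\ge c$ or $RI_f(e)\ge c$. By Markov's inequality, two independent samples clash with probability $u\le2B/c$.

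Fix $e$, and consider each $f$ whose route meets $\gamma_e$ and has $\|\gamma_f\|\ge\|\gamma_e\|$. Cut both curves at a common point, so that $\gamma_f=\gamma_f^-\gamma_f^+$ and $\gamma_e=\eta_f^-\eta_f^+$. Define
$$A_f=\frac{p_f\,\mathrm{tr}(\gamma_f^-)\,\mathrm{tr}(\eta_f^+)}{p_e\,\mathrm{tr}(\gamma_e)} .$$
We have $\|\gamma_f^-\eta_f^+\|\le2\Delta$ and $\|\eta_f^-\gamma_f^+\|\le2\|\gamma_f\|$. These two curves give
$$RI_f(e)\ge\frac{A_f}{2\zeta(2\Delta)^\alpha},\qquad RI_e(f)\ge\frac1{2^{\alpha+1}\zeta A_f}.$$
So $f$ clashes with $e$ unless $1<A_f<\Delta^\alpha$. Divide the transmissions in this range into at most $\Gamma$ classes, according to $\lfloor\log_2A_f\rfloor$ and $\lfloor\log_2\|\gamma_f\|\rfloor$.

Any two members $f,f'$ of a class clash. To see this, suppose that the cut for $f$ comes no later on $\gamma_e$ than the cut for $f'$, and write $\eta_f^+=\eta\,\eta_{f'}^+$. The curve $\gamma_f^-\eta\gamma_{f'}^+$ leads from $s_f$ to $r_{f'}$, and $\|\gamma_f^-\eta\gamma_{f'}^+\|\le4\|\gamma_{f'}\|$. Since $\mathrm{tr}(\eta)\ge\mathrm{tr}(\eta_f^+)/\mathrm{tr}(\eta_{f'}^+)$,
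$$RI_f(f')\ge\frac{p_f\,\mathrm{tr}(\gamma_f^-)\,\mathrm{tr}(\eta)\,\mathrm{tr}(\gamma_{f'}^+)}{2\cdot4^\alpha\zeta^2\,p_{f'}\,\mathrm{tr}(\gamma_{f'})}\ge\frac{A_f}{2\cdot4^\alpha\zeta^2A_{f'}}\ge c .$$

Each class therefore has probability at most $\sqrt u$. Either sample may have the shorter route, so the routes meet with probability at most
$$u+2\Gamma\sqrt u\le3\Gamma\sqrt{2B/c}\le\kappa\sqrt B. \qquad ∎$$

*Theorem 4.3:* Diffuse gains in a medium with $h$ openings are $(2+3h)$-planar.

*Proof:* Draw the planar part of the graph without crossings, and add the openings and their edges arbitrarily.

The *loop erasure* of a walk $X$ is the path $x_0,x_1,\dots$ in which $x_0$ is the first cell of $X$, and $x_{i+1}$ is the cell following the last visit of $X$ to $x_i$. It ends where $X$ ends. The route of $(s,r)$ is the loop erasure of a walk from $s$ to $r$, chosen with probability proportional to its weight.

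Let $X$ be a walk from $s_e$ to $r_e$. Let $Y$ be a walk from $s_f$ to $r_f$ that visits the loop erasure of $X$, and let $i$ be least with $x_i$ on $Y$. Cut $X=X^-X^+$ just after it leaves $x_{i-1}$ for the last time, or at its start if $i=0$. Cut $Y=Y^-Y^+$ at its first visit to $x_i$. Map $(X,Y)$ to $(X^-Y^+,Y^-X^+)$.

Neither $X^+$ nor $Y$ visits $x_0,\dots,x_{i-1}$. The same rule, applied to the new pair, therefore finds the same cuts. The map is thus injective, and it preserves the product of the weights. Hence the routes of $e$ and $f$ share a cell with probability at most
$$\min\Big(1,\frac{g(s_e,r_f)\,g(s_f,r_e)}{g(s_e,r_e)\,g(s_f,r_f)}\Big)\le\min(1,RI_e(f))+\min(1,RI_f(e)),$$
since the fraction equals $RI_e(f)\,RI_f(e)$.

For random $e$ and $f$, the routes thus share a cell with probability at most $2B$. In particular, any fixed cell lies on the route of a random transmission with probability at most $\sqrt{2B}$. If two routes meet in the drawing, then they share a cell or one of them uses an opening. This has probability at most $2B+2h\sqrt{2B}\le(2+3h)\sqrt B$. ∎

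### B. Separation properties

Assume $\kappa$-planar gains. Let $V$ be a nonempty set of at most $M$ links, $M\ge2$, with positive numbers $x_v,\tau_v$ satisfying $x_vP_{vv}\ge\tau_v$. Put
$$q(w,v)=\min(1,\,x_wP_{wv}/\tau_v),$$
so that $q(v,v)=1$. Let $H$ be the graph on $V$ in which distinct links $v,w$ are adjacent if they share a node, or $q(v,w)=1$, or $q(w,v)=1$.

*Definition 4.4:* A *split* is a partition $(V_1,Z,V_2)$ of $V$, possibly with empty parts, such that $H$ has no edge between $V_1$ and $V_2$. The *density* of a probability distribution $\mu$ on $V$ is $Q(\mu)=\sum_{w,v}\mu_w\mu_v\,q(w,v)$.

*Lemma 4.5:* Let $\Lambda\ge1$, and let $\mu$ be a positive distribution with $Q(\mu)<(180\kappa\Lambda^2)^{-2}$. In polynomial time one can find a split with
$$\mu(Z)\le160\ln(M+1)/\Lambda\qquad\text{and}\qquad\mu(V_1),\mu(V_2)\le0.99 .$$

*Proof:* Consider flows $F$ on the simple paths of $H$, including one-vertex paths. At most $\mu_u\mu_v$ units may go from $u$ to $v$, and at most $\Lambda\mu_v$ units may use vertex $v$. We first show that every such flow has value below $19/20$. Suppose that $F$ does not.

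Associate with each path $\Pi$ the pairs $(v,v)$ for $v\in\Pi$. For each edge of $\Pi$ whose links share no node, add an ordering $(w,v)$ of that edge with $q(w,v)=1$. Regard the pair $(w,v)$ as the transmission $(s_w,r_v,x_wp_w)$. The routes of the pairs of $\Pi$ form a path-connected set that contains all senders of $\Pi$.

Let $\phi(e)$ be the total flow on paths associated with the pair $e$. Let $\chi(e,e')$ be the probability that independent routes of $e$ and $e'$ meet, and put
$$\Xi=\sum_{e,e'}\phi(e)\phi(e')\chi(e,e').$$

Sample $z_1,\dots,z_5$ independently from $\mu$. For each $i<j$, independently choose a path $\Pi$ from $z_i$ to $z_j$ with probability $F(\Pi)/(\mu_{z_i}\mu_{z_j})$, and no path with the remaining probability. Draw all routes independently.

With probability at least $1/2$, all ten paths exist, and we obtain a continuous map of $K_5$ into the plane. In every such map, the images of two vertex-disjoint edges meet (the van Kampen–Flores theorem; see [19]). There are 15 pairs of disjoint edges. For each pair the two paths are independent, and each equals $\Pi$ with probability $F(\Pi)$. A union bound gives $\Xi\ge1/30$.

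On the other hand, $\Phi=\sum_e\phi(e)\le2\Lambda$. The pairs with first coordinate $w$ have total $\phi$-value at most $3\Lambda\mu_w$, and likewise for the second coordinate. For pairs $e=(w,v)$ and $e'=(w',v')$, the equality $q(w',v')=1$ gives $\min(1,RI_e(e'))\le q(w,v')$. Applying Definition 3.1 to $\phi/\Phi$ yields
$$\Xi\le\Phi^2\kappa\sqrt{9\Lambda^2Q(\mu)/\Phi^2}\le6\kappa\Lambda^2\sqrt{Q(\mu)}<1/30 ,$$
a contradiction.

Now solve the dual of the flow program, using shortest paths for separation. We obtain vertex lengths $\lambda_v\ge0$ with
$$\Lambda\sum_v\mu_v\lambda_v+\sum_{u,v}\mu_u\mu_v\max(0,1-d(u,v))<19/20 ,\tag{1}$$
where $d$ is the shortest-path distance, counting both endpoints. By (1), a set with all distances at most $1/40$ has mass less than $\sqrt{38/39}<0.99$.

We remove such sets one at a time. Pick a vertex of the remaining graph, and let $d'$ be the distance from it in that graph. For $0<r\le1/80$, put
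$$I(r)=\{v:d'(v)<r\},\qquad\partial(r)=\{v:d'(v)-\lambda_v<r\le d'(v)\},$$
$$\mathrm{vol}(r)=\frac1{M\Lambda}+\int_0^r\mu(\partial(s))\,ds\ \le\ \frac1{M\Lambda}+\sum_{v\in I(r)\cup\partial(r)}\mu_v\lambda_v .$$
By (1), the volume grows by a factor of at most $M+1$. Some $r$ therefore has $\mu(\partial(r))/\mathrm{vol}(r)\le80\ln(M+1)$. We find one by minimizing this ratio over the breakpoints and $r=1/80$.

Make $I(r)$ a cluster, add $\partial(r)$ to $Z$, and remove both sets. This removes the chosen vertex and all neighbors of the cluster. Over all rounds the volumes sum to at most $2/\Lambda$, which gives the bound on $\mu(Z)$.

Finally, put clusters into $V_1$ in order of decreasing mass, until $\mu(V_1)\ge0.01$ or none is left. The others form $V_2$. ∎

We want to split an optimal solution, which we do not know. The next lemma produces a short list that serves all distributions of low density at once.

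*Lemma 4.6:* Let $0<\rho<1$, and set
$$\Lambda=\lceil320\ln(M+1)/\rho\rceil,\qquad\delta=(400\kappa\Lambda^2)^{-2},\qquad t=\lceil4\delta^{-2}\ln(2M)\rceil .$$
In $M^{O(t)}$ polynomial-time steps, one can compute a list of splits with the following property. For every distribution $\nu$ on $V$ with $Q(\nu)\le\delta$, some listed split has $\nu(Z)\le\rho$ and $\nu(V_1),\nu(V_2)\le0.995$.

*Proof:* Let $\bar q$ be the symmetric matrix $(q+q^{\mathsf T})/2$. For each empirical distribution $\hat\nu$ of $t$ links, repetitions allowed, start from the uniform distribution $\mu$ and branch for $t$ steps as follows.

- If $Q(\mu)\le4\delta$, list the split given by Lemma 4.5. The *test sets* are the complements of its three parts.
- Otherwise, put $G=\bar q(\mu+\hat\nu)/2\in[0,1]^V$. The test sets are $\{v:G(v)\ge G(u)\}$ for $u\in V$.

In both cases, branch over the test sets $A$. Multiply $\mu$ on $A$ by $1-\delta/2$ and renormalize.

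Fix $\nu$. By Hoeffding's inequality and a union bound, some $\hat\nu$ satisfies $\|\bar q\hat\nu-\bar q\nu\|_\infty\le\delta/2$. We claim that with this $\hat\nu$, each step either lists a split as required or has a test set with $\mu(A)-\nu(A)\ge\delta$.

In the first case this follows from $\mu(Z)\le\rho/2$ and $\mu(V_j)\le0.99$, since $\delta\le\min(\rho/2,\,0.005)$. In the second case,
$$3\delta<Q(\mu)-Q(\nu)=\langle\mu-\nu,\bar q(\mu+\nu)\rangle\le2\langle\mu-\nu,G\rangle+\delta .$$
Thus $\langle\mu-\nu,G\rangle>\delta$. Since $G=\int_0^1\mathbf 1[G\ge s]\,ds$, some test set has the claimed gap.

Updating on such a set changes the relative entropy $\sum_v\nu_v\ln(\nu_v/\mu_v)$ by
$$-\nu(A)\ln\big(1-\tfrac\delta2\big)+\ln\big(1-\tfrac\delta2\mu(A)\big)\le\tfrac\delta2\big(\nu(A)-\mu(A)\big)+\tfrac{\delta^2}4\le-\tfrac{\delta^2}4 .$$
The relative entropy is nonnegative and starts at no more than $\ln M$. So this cannot happen in all $t$ steps. ∎

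## V. Approximation Algorithms

We now turn to Capacity. We may assume that $1/\varepsilon$ is an integer greater than 4.

Discard links that are infeasible on their own, and assume that some remaining weight is positive. Round the weights down to multiples of $\varepsilon\max_v\omega_v/n$, rescale, and discard links of weight zero. This loses at most an $\varepsilon$ fraction of the optimum and leaves integer weights in $[1,n/\varepsilon]$.

Scale powers and noise so that all $P_{wv}$ are integers, and put $T_v=\lfloor P_{vv}/\beta_v-N_v\rfloor+1/2$. The SINR constraint of $v$ now says that its interference is at most $T_v$. Whenever it holds, it holds with slack at least $1/2$.

Replace each link $v$ by parallel copies, one for each *margin* $\tau_v\in\{1/2,1,2,4,\dots\}$ with $\tau_v\le P_{vv}$. The copies share their nodes, so the optimum $OPT$ is unchanged. From now on $L$ is the set of copies. We measure affectance in units of the margin:
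$$a_w(v)=P_{wv}/\tau_v\ \ (w\ne v),\qquad a_v(v)=0,\qquad a_S(v)=\sum_{w\in S}a_w(v).$$
A set $S$ of node-disjoint links is feasible exactly when $a_S(v)\le T_v/\tau_v$ for all $v\in S$.

Let $M=\max(|L|,n^2/\varepsilon)$, which is polynomial in $m/\varepsilon$. Let $D$ be the least integer with $0.995^DM<1$. Put $\rho=\varepsilon/D$, take $\delta$ and $t$ from Lemma 4.6, and set
$$C=\frac8{\varepsilon^2},\qquad k=\frac{2(C+1)}\delta,\qquad\xi=\frac1{4kD^2},\qquad t'=\lceil\xi^{-2}\ln(2M)\rceil .$$

The algorithm enumerates splits and interference budgets.

*Splits.* For $K\subseteq U\subseteq L$ and an integer $W\ge1$, let $V$ consist of the links of $U$ that have weight at most $W/k$ and share no node with a link of $K$. Put $x_w=W/(k\omega_w)\ge1$ for $w\in V$. Let $\mathcal S(U,K,W)$ consist of the trivial split $(V,\emptyset,\emptyset)$ and, if $V\neq\emptyset$, the list of Lemma 4.6.

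*Budgets.* Put $\hat a_U(v)=\max_{w\in U}a_w(v)/\omega_w$, or $0$ if $U$ is empty. A *sketch* for $U$ is the zero vector in $\mathbb R^L$, or a vector
$$b(v)=\frac W{t'}\sum_{l=1}^{t'}\frac{a_{w_l}(v)}{\omega_{w_l}}+j\,\xi W\hat a_U(v),$$
with $w_1,\dots,w_{t'}\in U$ and integers $1\le W\le M$ and $1\le j\le2D$.

The family $\mathcal B(U)$ contains all vectors obtained from a sketch by overwriting at most $kD$ coordinates. Coordinate $v$ may be overwritten by any value $a_X(v)+l/(2M)$, where $X\subseteq L$, $|X|\le C$, and $l$ is an integer in $[0,2M(C+1)]$.

In the procedure below, $U$ is the set of available links and $i$ is the depth. The vector $b$ limits the affectance sent out of $U$, and $y$ bounds the affectance that comes in.

> **A**$(U,b,y,i)$
>
> 1. If $i=D$, return $\emptyset$.
> 2. Try every integer $W\in[1,M]$, every set $K\subseteq U$ of at most $k$ node-disjoint links, every $(V_1,Z,V_2)\in\mathcal S(U,K,W)$, and all $b_1\in\mathcal B(V_1)$ and $b_2\in\mathcal B(V_2)$. Keep the choice if
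>    - (T1) $a_K(v)+b_1(v)+b_2(v)\le b(v)$ for all $v\notin U$, and
>    - (T2) $y(v)+a_K(v)+b_1(v)+b_2(v)\le T_v/\tau_v$ for all $v\in K$.
> 3. For each choice kept, form the set
> $$K\ \cup\ \mathbf A(V_1,b_1,y+a_K+b_2,i+1)\ \cup\ \mathbf A(V_2,b_2,y+a_K+b_1,i+1).$$
> 4. Return the heaviest set formed, or $\emptyset$ if there is none.

The algorithm outputs **A**$(L,0,0,0)$.

*Theorem 5.1:* The output is feasible.

*Proof:* We show by induction that each call returns a node-disjoint set $S\subseteq U$ with $a_S(v)\le b(v)$ for $v\notin U$, and $y(v)+a_S(v)\le T_v/\tau_v$ for $v\in S$. The empty set qualifies, since budgets are nonnegative.

Let $S=K\cup S_1\cup S_2$ be formed in step 3. Links in different sets among $K,V_1,V_2$ share no node. By induction, $a_{S_j}\le b_j$ outside $V_j$. So (T1) gives the bound outside $U$, and (T2) gives the bound on $K$. For $v\in S_1$,
$$y(v)+a_S(v)\le y(v)+a_K(v)+b_2(v)+a_{S_1}(v)\le T_v/\tau_v$$
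by induction. The case $v\in S_2$ is symmetric. ∎

### A. Performance analysis

Sketches are inexact, and an optimal solution may have almost no slack. We first find a near-optimal solution with enough room for the errors.

*Lemma 5.2:* There is a feasible set $O$ with $\omega(O)\ge(1-2\varepsilon)OPT$ such that each $v\in O$ satisfies
$$a_O(v)\le T_v/\tau_v-1\qquad\text{and}\qquad\sum_{w\in O}\min(1,a_w(v))\le C.\tag{2}$$

*Proof:* Take an optimal set $O^*$. For $v\in O^*$, put
$$F_v(\tau)=\sum_{w\in O^*\setminus\{v\}}\min(1,P_{wv}/\tau),$$
and let $\tau_v$ be the least value in $\{1/2,1,2,\dots\}$ with $F_v(\tau_v)\le C$.

If $\tau_v>1/2$, then $F_v(\tau_v)\ge F_v(\tau_v/2)/2>C/2$. Also $F_v(\tau_v)\le P_{vv}/\tau_v$, by feasibility and $\beta_v\ge1$. So $\tau_v\le P_{vv}$ in all cases, and we may use the copy of $v$ with this margin. The second part of (2) then holds for every subset of $O^*$. So does the first part when $\tau_v=1/2$.

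Mark each link of $O^*$ independently with probability $\varepsilon$. If $\tau_v>1/2$, let $X_v$ be the contribution of the marked links to $F_v(\tau_v)$. Its mean is at least $4/\varepsilon$, and its variance is at most its mean. Chebyshev's inequality gives $\Pr[X_v<1]\le\varepsilon$.

Delete the marked links and the links with $X_v<1$. Each survivor with $\tau_v>1/2$ has lost at least $\tau_v$ of interference, so (2) holds. The expected weight deleted is at most $2\varepsilon\,OPT$. ∎

Fix this set $O$. Let $\bar a_w(v)$ equal $a_w(v)$ if that exceeds 1, and otherwise equal $a_w(v)$ rounded up to a multiple of $1/(2M)$. Extend $\bar a$ to sets by summation. For $v\in O$ and $Y\subseteq O$, (2) shows that $\bar a_Y(v)$ is a permitted overwriting value. Moreover,
$$a_Y(v)\le\bar a_Y(v)\le a_Y(v)+1/2.\tag{3}$$

Write $E_U(v)=\xi\,\omega(O\cap U)\,\hat a_U(v)$.

*Definition 5.3:* A call **A**$(U,b,y,i)$ is *faithful* if there is a set $J\subseteq O\setminus U$ with $|J|\le ki$ such that:

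1. $\omega(O\cap U)\le0.995^iM$;
2. $b(v)\ge\bar a_{O\cap U}(v)$ for $v\in J$;
3. $b(v)\ge a_{O\cap U}(v)+2(D-i)E_U(v)$ for $v\notin U\cup J$;
4. $y(v)\le a_{O\setminus U}(v)+i/(2D)$ for $v\in O\cap U$.

*Lemma 5.4:* A faithful call returns weight at least $(1-\rho)^{D-i}\,\omega(O\cap U)$.

*Proof:* We use downward induction on $i$. Let $W=\omega(O\cap U)$. The claim is trivial if $W=0$, and condition 1 forces $W=0$ when $i=D$. Otherwise, we exhibit a choice in step 2 that passes both tests and leads to two faithful calls.

*The split.* Take this $W$, and let $K=\{v\in O\cap U:\omega_v>W/k\}$. Then $|K|\le k$ and $O\cap V=(O\cap U)\setminus K$.

If $\omega(O\cap V)\le W/2$, take the trivial split. Otherwise, let $\nu$ be the distribution on $O\cap V$ proportional to weight. Since $x_w\ge1$, (2) gives for each $v\in O\cap V$
$$\sum_w\nu_w\,q(w,v)\le\sum_{w\in O\cap V}\frac{2\omega_w}W\,x_w\min(1,P_{wv}/\tau_v)\le\frac{2(C+1)}k=\delta .$$
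So $Q(\nu)\le\delta$, and we take the split that Lemma 4.6 provides for $\nu$. In both cases,
$$\omega(O\cap Z)\le\rho W\qquad\text{and}\qquad W_j:=\omega(O\cap V_j)\le0.995\,W\quad(j=1,2).$$

*The budgets.* If $W_j=0$, start from the zero sketch. Otherwise, sample $t'$ links $w$ from $O\cap V_j$, independently and in proportion to weight. The variable $W_j\,a_w(v)/\omega_w$ has mean $a_{O\cap V_j}(v)$ and lies in $[0,W_j\hat a_{V_j}(v)]$. By Hoeffding's inequality, some sample estimates this mean within $E_{V_j}(v)$ for all $v\in L$ at once.

Adding $(2(D-i)-1)E_{V_j}$ gives a sketch $b_j$ with
$$a_{O\cap V_j}+2(D-i-1)E_{V_j}\ \le\ b_j\ \le\ a_{O\cap V_j}+2(D-i)E_{V_j}.\tag{4}$$
Now overwrite each coordinate $v\in J\cup K$ by $\bar a_{O\cap V_j}(v)$. There are at most $kD$ such coordinates, so $b_j\in\mathcal B(V_j)$. Inequality (4) still holds outside $J\cup K$.

*The tests.* For $v\in J$, (T1) follows from condition 2, since $\bar a$ is additive and $a\le\bar a$. For $v\notin U\cup J$, it follows from (4), condition 3 and $E_{V_1}+E_{V_2}\le E_U$.

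For $v\in K$, condition 4 and (3) bound the left side of (T2) by $a_O(v)+1$. By (2), this is at most $T_v/\tau_v$.

*The recursive calls.* With $J\cup K$ in place of $J$, conditions 1–3 hold for both calls by construction. For condition 4, let $v\in O\cap V_1$. Every $w\in V_2$ has $q(w,v)<1$, that is, $a_w(v)/\omega_w<k/W$. Hence $E_{V_2}(v)\le\xi k$, and (4) gives
$$b_2(v)\le a_{O\cap V_2}(v)+2D\xi k=a_{O\cap V_2}(v)+1/(2D).$$
Therefore $y(v)+a_K(v)+b_2(v)\le a_{O\setminus V_1}(v)+(i+1)/(2D)$. The second call is symmetric.

By induction, the set formed has weight at least
$$\omega(K)+(1-\rho)^{D-i-1}(W_1+W_2)\ge(1-\rho)^{D-i}W. \qquad ∎$$

*Theorem 5.5:* For $\kappa$-planar gains, a feasible set of at least $1-\varepsilon$ times the optimal weight can be found deterministically in time
$$\exp\big(O(\kappa^4\varepsilon^{-12}\log^{23}(m/\varepsilon))\big).$$

*Proof:* The initial call is faithful with $J=\emptyset$, and $(1-\rho)^D\ge1-\varepsilon$. By Lemmas 5.2 and 5.4 and the rounding of weights, the output has at least $1-4\varepsilon$ times the optimal weight. It is feasible by Theorem 5.1. Now replace $\varepsilon$ by $\varepsilon/4$.

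The recursion has depth $D=O(\log M)$, and each call tries $M^{O(t+t'+kDC)}$ choices. We have $\Lambda=O(\varepsilon^{-1}\log^2M)$ and $k=O(\kappa^2\varepsilon^{-6}\log^8M)$. The dominant term is $t'=O(\kappa^4\varepsilon^{-12}\log^{21}M)$. ∎

Combining this with Section IV-A gives our main conclusion.

*Corollary 5.6:* Let $\theta$, $h$ and $\log\Delta$ be at most polylogarithmic in the input length, and let $\alpha$ and $\zeta$ be constants. Capacity has a quasi-polynomial time approximation scheme on $\theta$-perturbations of

- dominant-path gains of spread at most $\Delta$, for any absorption function, and
- diffuse gains, in any medium with $h$ openings.

### B. Scheduling and routing approximation

In the *fractional multi-hop problem*, link $v$ has a rate $c_v$, and we are given demands $d_j$ between pairs of nodes. We assign a duration $z_S\ge0$ to each feasible set $S$. The capacities $c_v\sum_{S\ni v}z_S$ must support a multicommodity flow meeting all demands. The goal is to minimize $\sum_Sz_S$.

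*Theorem 5.7:* For $\kappa$-planar gains, within the time bound of Theorem 5.5, Scheduling can be approximated within $O(\log n)$ and the fractional multi-hop problem within $1+\varepsilon$.

*Proof:* For Scheduling we argue as in [1]. If $\psi$ slots suffice, Theorem 5.5 with unit weights schedules at least a $1/(2\psi)$ fraction of the remaining links in one slot. So $O(\psi\log n)$ repetitions schedule them all.

For the second problem we use approximate separation [20]. The dual program chooses link lengths $\lambda\ge0$ to maximize $\sum_jd_j\,\mathrm{dist}_\lambda(j)$, where $\mathrm{dist}_\lambda(j)$ is the distance between the $j$-th pair. Its constraints are $\sum_{v\in S}c_v\lambda_v\le1$ for all feasible $S$.

Run the ellipsoid method with a target value $\psi$. Separate the objective by shortest paths, and the constraints by Theorem 5.5 with weights $c_v\lambda_v$. If a point $\lambda$ is accepted, then $(1-\varepsilon)\lambda$ is dual feasible, and the optimum is at least $(1-\varepsilon)\psi$. Otherwise, by duality, the polynomially many sets found support a solution of length at most $\psi$. Binary search on $\psi$ and rescaling $\varepsilon$ complete the proof. ∎

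## VI. Non-Approximability under Discrepancies

We now show that Corollary 5.6 cannot be improved to polynomial time, assuming ETH. We use ETH in the form that 3SAT instances of size $s$ cannot be decided in time $2^{o(s)}$.

In a *free game*, Alice and Bob receive independent uniform questions and answer without communicating. A given table says which combinations of questions and answers are accepted. The value of the game is the largest achievable probability of acceptance.

Aaronson, Impagliazzo and Moshkovitz [21] proved the following for some constant $\varepsilon_0\in(0,1)$. A 3SAT instance of size $s$ can be mapped to a free game in time $2^{\tilde O(\sqrt s)}$. The game has value 1 if the instance is satisfiable, and at most $1-\varepsilon_0$ otherwise.

*Theorem 6.1:* Assume ETH, and fix a rational $\alpha>0$ and any $\theta>1$. There is an $\varepsilon>0$ such that, for every $c>0$, Capacity has no $(1-\varepsilon)$-approximation in time $n^{O(\log^{1-c}n)}$ on $\theta$-perturbations of free space. This holds with threshold 2, no noise, and spread and input length polynomial in $n$. It holds both for

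- (a) uniform power and two weights, and
- (b) unit weights and two power levels.

*Proof:* Choose rationals $0<\eta\le1$ with $(1+\eta)^2\le\theta$, and $0<\varepsilon<\eta\varepsilon_0/10$. Take a game as above. By duplicating questions, we may assume that each player has $k$ of them.

A *site* belongs to one question and consists of a sender position and a receiver position. It holds one link, with its own nodes, for each answer. Unless specified below, the gain at distance $d$ is a rational in $[d^{-\alpha},(1+\eta)d^{-\alpha}]$ that depends only on the two positions. Since the threshold is 2, a feasible set uses at most one link per site.

Let $S=\lceil(2k/\varepsilon)^{1/\alpha}\rceil$. Bob's $j$-th site has its receivers at $(jS,0)$ and its senders at $(jS,1)$, with power 1 and gain 1 within the site. With one link per site, each of his links receives at most $2kS^{-\alpha}\le\varepsilon$ from his other links.

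For an integer $u$, put $g_0=(1/2-\varepsilon)/(uk)$ and $R=g_0^{-1/\alpha}$. Choose $u$, polynomial in $k$, so large that $(1+(kS+2)/R)^\alpha\le1+\eta$.

- In case (a), Alice has $u$ sites per question, with power 1 and weight 1. Bob's links have weight $u$.
- In case (b), she has one site per question, with power $u$. All weights are 1.

Either way, her sites have total power $uk$, and each player's sites carry half of the total weight $W$ of all sites.

Place her sites in $[-R-1,-R]\times[0,1]$ as vertical links of length $(8(uk)^{\alpha+1})^{-1/\alpha}$, at horizontal spacing $1/(uk)$. With one link per site, each of her links receives interference at most $4(uk)^{\alpha+1}$, so it succeeds.

The gain from a link of Alice to a link of Bob is $g_0$ if the game accepts their questions and answers, and $(1+\eta)g_0$ otherwise. The distance lies in $[R,R+kS+2]$, so both values lie in $[d^{-\alpha},\theta d^{-\alpha}]$.

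If the game has value 1, select links according to a perfect strategy. Each link of Bob then receives at most $(1/2-\varepsilon)+\varepsilon=1/2$. So weight $W$ is feasible.

Conversely, suppose that a feasible set has weight at least $(1-\varepsilon)W$. At most a $2\varepsilon$ fraction of each player's sites is empty. Fix a selected link of Bob, and let $\varphi$ be the fraction of Alice's sites holding a selected link that is rejected with it. Feasibility gives
$$(1/2-\varepsilon)(1-2\varepsilon+\eta\varphi)\le1/2,\qquad\text{so}\qquad\varphi\le6\varepsilon/\eta .$$

Let each player pick a random site of the question received and answer with the link selected there, or arbitrarily if there is none. They lose with probability at most $4\varepsilon+6\varepsilon/\eta<\varepsilon_0$.

A $(1-\varepsilon)$-approximation therefore decides satisfiability. Since $\log n=\tilde O(\sqrt s)$, time $n^{O(\log^{1-c}n)}$ is $2^{o(s)}$. ∎

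Some restrictions on discrepancies, openings and turns are also needed.

*Proposition 6.2:* For every $\varepsilon>0$, Capacity with unit weights and uniform power is NP-hard to approximate within $n^{1-\varepsilon}$ for

1. $2n$-perturbations of free space,
2. diffuse gains with $n$ openings, and
3. the variant of the dominant-path model that allows only straight routes.

*Proof:* We realize the reduction of [1, Theorem 7.1]. Given a graph on $n$ vertices, let $g(s_w,r_v)$ be $n$ if $w=v$, $2n$ if $w$ and $v$ are adjacent, and 1 otherwise. With threshold 1 and no noise, the feasible sets are the independent sets. Maximum independent set is NP-hard to approximate within $n^{1-\varepsilon}$ [22].

For item 1, put all senders at one point and all receivers at another, at unit distance. For item 2, give each node its own cell, and let the only nonzero fractions be $R_{sr}=g(s,r)/(2n^2)$. Deleting the sender cells leaves no edges. For item 3, place the nodes with no three on a line. On each sender–receiver segment, put a small absorbing disc that misses all other segments. Suitable absorptions give a multiple of $g$. ∎

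Under ETH, the polynomial dependence on $\kappa$ in the exponent of Theorem 5.5 therefore cannot be replaced by $\kappa^{o(1)}$.

## VII. Conclusions

In the planar models studied here, the number and strength of the obstacles do not limit how well capacity can be approximated in quasi-polynomial time. Once constant discrepancies are allowed, that time is necessary under ETH, up to the power of the logarithm.

The main open question is whether a constant factor can be reached in polynomial time. Our lower bound also leaves room for a polynomial-time scheme in unperturbed media. We do not know whether the dependence on the spread can be removed, or whether integral scheduling has a constant-factor approximation in these models.
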